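# Nonparametric Regression with Selectively Missing Covariates and Incomplete Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of an outcome on covariates whose missingness may depend on both, using an instrument that is excluded from selection. In place of completeness, we assume that the set of functions of the covariates which the instrument fails to predict is the same at every value of the outcome. This invariance identifies the regression function, although the selection probability and the covariate distribution remain unidentified in general. No functional form is imposed on selection, and a binary instrument can suffice for a vector of continuous covariates. Under a quantitative version of invariance, the minimax mean integrated squared error is of order $n^{-1/2}$, uniformly over instrument strength and the degree of ill-posedness. For discrete outcomes we determine the minimax rate as a function of instrument strength, and hence when the complete-data rate is attainable. A single estimator attains these rates without any smoothness of the selection probability.

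*Keywords:* nonignorable missingness, shadow variables, completeness, fractional probability weights, weak instruments, minimax rates.

## 1 Introduction

Survey respondents often withhold a regressor, such as income, for reasons related both to its value and to the outcome under study. A regression on the complete cases is then biased. One remedy is an instrument $W$ that is related to the covariates $X^*$ but has no effect on the response indicator $D$ once $X^*$ and the outcome $Y$ are given. Nonparametric identification usually requires this instrument to be complete, which rules out, for example, a binary instrument for a continuous covariate.

Breunig and Haan (2021) observed that $g(x)=E[Y|X^*=x]$ depends on the selection probability only through a fractional probability weight (FPW), in which any factor depending on $x$ alone cancels. Their partial completeness assumption makes such a factor the only ambiguity. Their primitive conditions for it combine independence of $X^*$ and $Y$ given $W$ with functional form restrictions. In this paper we leave selection unrestricted. We ask which property of the *instrument* makes the ambiguity cancel, and how accurately $g$ can then be estimated.

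Our answer to the first question is that the instrument may be arbitrarily incomplete, provided it is incomplete in the same way at every value of the outcome. This holds, for instance, when $X^*$ is related to $(Y,W)$ only through a latent type or factor, and $W$ is complete for that variable. Given overlap, completeness and the conditional independence just mentioned are both special cases.

For the second question, let the latent distribution have smoothness $\alpha>d/2$, where $d$ is the number of continuous coordinates of $(Y,X^*)$. Let $\sigma\ge0$ measure the strength of the instrument off its null space. Under a quantitative form of invariance, we construct an estimator with mean integrated squared error of order

$$r_n(\sigma)=n^{-2\alpha/(2\alpha+d)}+\min\Big\{\frac1{\sqrt n},\ \frac1{n\sigma^2}\Big\}.\tag{1.1}$$

Thus neither weakness nor ill-posedness can make the rate slower than $n^{-1/2}$. The rate is minimax for $\sigma=0$, and across instrument strengths when $Y$ is discrete. The exponent $1/2$ cannot be improved even for fixed distributions with a complete instrument.

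Our results relate to two literatures. The first concerns identification with instruments of this kind, also called shadow variables. D'Haultfœuille (2010) and Miao and Tchetgen Tchetgen (2018) use completeness, while Tang, Little and Raghunathan (2003) and Beppu and Morikawa (2024) use parametric components. Under the exclusion restriction alone, Li, Miao and Tchetgen Tchetgen (2023) characterize the identified mean functionals, and Chen, Simchi-Levi and Xiong (2026) derive bounds. Yang, Wang and Ding (2019) and Zuo and Yang (2026) assume that missingness of the covariates does not depend on the outcome. We allow that dependence and obtain point identification where the exclusion restriction alone gives only bounds.

The second literature concerns rates in inverse problems. In nonparametric instrumental regression, minimax rates deteriorate with ill-posedness (Chen and Reiss, 2011), and uniform consistency fails for sufficiently weak instruments (Han, Lane and Sokullu, 2026). Bücker (2026) studies weak shadow variables under a parametric selection model. Closest to our rate $n^{-1/2}$ is Bennett et al. (2023), who attain it under a source condition for the minimum norm solution of a linear equation. Our target is instead singled out by a nonlinear restriction across values of $Y$. We express that restriction through bridge functions, a device taken from Miao, Geng and Tchetgen Tchetgen (2018).

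Section 2 treats identification. Section 3 presents the estimator, its rate and the lower bounds. Section 4 concludes. Proofs are in Appendix A, and Appendix B contains a technical lemma.

## 2 Nonparametric Identification

Subsection 2.1 introduces the invariance assumption and gives primitive conditions for it. Subsection 2.2 shows what it identifies.

### 2.1 Setup and Main Assumptions

We observe $n$ independent copies of $(D,Y,X,W)$, where $D\in\{0,1\}$, $X=DX^*$ and $E|Y|<\infty$. The selection probability and the FPW function are

$$\varphi(y,x)=P(D=1|Y=y,X^*=x),\qquad \omega(y,x)=\frac{P(D=1|X^*=x)}{\varphi(y,x)}.$$

The first two assumptions are those of Breunig and Haan (2021), who show that $g(x)=E[Y\omega(Y,x)|D=1,X^*=x]$.

**Assumption 1 (Exclusion).** $D$ and $W$ are independent given $(Y,X^*)$.

**Assumption 2 (Positivity).** $\varphi$ is bounded away from zero.

Let $E_y$ denote expectation under a regular conditional distribution given $Y=y$. Define the null space

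$$\mathcal N_y=\{h\text{ bounded and Borel}:\ E_y[h(X^*)|W]=0\}.$$

**Assumption 3 (Invariance).** There is a set $\mathcal N$ such that $\mathcal N_y=\mathcal N$ for almost every $y$.

Assumption 3 does not involve selection and does not limit the size of $\mathcal N$. By duality, it says that the conditional distributions of $X^*$ generated by varying the instrument have the same closed linear span at every value of the outcome.

**Proposition 2.1.** *Let $U$ be a random vector such that $X^*$ and $(Y,W)$ are independent given $U$. Suppose that, for almost every $y$ and all bounded Borel $k$, we have $E_y[k(U)|W]=0$ if and only if $P(k(U)=0)=1$. Then Assumption 3 holds with $\mathcal N=\{h:E[h(X^*)|U]=0\}$.*

The variable $U$ need not be observed or specified. Four cases illustrate the scope of the proposition.

1. *Latent types.* Let $U$ and $W$ have finite support, and let the matrix $\big(P(U=u|Y=y,W=w)\big)_{w,u}$ have full column rank for each $y$. The distribution of $X^*$ within each type is arbitrary. With two types, a binary instrument suffices.
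2. *An index of the covariates.* Let $(Y,W)$ depend on $X^*$ through an unknown index $U=s(X^*)$. The instrument need only be complete for this index. The choice $U=X^*$ gives bounded completeness with overlap.
3. *An index of the observed variables.* Let $X^*$ depend on $(Y,W)$ through an unknown index $U=s(Y,W)$ whose conditional distribution given $Y=y$ is equivalent to its marginal distribution. The condition on $k$ then holds automatically.
4. *Conditional independence.* The choice $U=W$ in the previous case gives the independence condition in Proposition 2.1 of Breunig and Haan (2021).

Invariance fails when the outcome shifts the covariates in a direction that the instrument cannot reach.

**Example 2.1.** Let $X^*|Y,W\sim N(\beta Y+\Gamma W,\Sigma)$, where $\Sigma$ is nonsingular, $Y$ is nondegenerate, and $W$ has full support given $Y$. If $\beta$ lies in the column space of $\Gamma$, the family of conditional distributions is the same for all $y$, so Assumption 3 holds. Otherwise, choose $v$ with $v'\Gamma=0$ and $v'\beta\ne0$. The function $\operatorname{sign}(v'x-v'\beta y)$ belongs to $\mathcal N_y$ and to no other $\mathcal N_{y'}$.

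### 2.2 Identification via Invariance

Two distributions of $(D,Y,X^*,W)$ are observationally equivalent if they imply the same distribution of $(D,Y,X,W)$.

**Theorem 2.2.** *Let $P$ satisfy Assumptions 1–3. Let $\tilde P$ be observationally equivalent to $P$ and satisfy Assumptions 1–2. The following are equivalent.*

*(a) $\tilde P$ satisfies Assumption 3, possibly with a different null space.*

*(b) $\varphi/\tilde\varphi$ is almost surely a function of $X^*$ alone.*

*(c) $\tilde\omega=\omega$ almost surely.*

*(d) The conditional distribution of $(Y,W)$ given $X^*$ is the same under $P$ and $\tilde P$.*

*In particular, Assumptions 1–3 identify $\omega$ and $g$. The sharp identified set for the selection probability and the distribution of $X^*$ is*

$$\big\{(\varphi/c,\ c\cdot P_{X^*}):\ c-1\in\mathcal N,\ \ c(X^*)\ge\varphi(Y,X^*)\text{ a.s.}\big\}.$$

Suppose that $\mathcal N$ is nontrivial and $\varphi$ is bounded away from one. Then neither $\varphi$ nor $P_{X^*}$ is identified. The usual moment equation $E[D/\varphi(Y,X)|Y,W]=1$ does not determine $\omega$ either, since a different element of $\mathcal N$ can be used to perturb its solution at each $y$. The theorem shows that every perturbation which changes $\omega$ destroys invariance.

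**Remark 2.1 (Binary outcome and instrument).** Let $Y,W\in\{0,1\}$, and let the conditional densities $f_{yw}$ of $X^*$ be positive with $f_{y0}\neq f_{y1}$. The ratios $\ell_y=f_{y1}/f_{y0}$ are identified because $\varphi$ cancels. Assumption 3 states that $f_{1w}=f_{00}\{1+s_w(\ell_0-1)\}$ for some numbers $s_0\ne s_1$. Hence, wherever $\ell_0(x)\ne1$,

$$\frac{s_1-s_0}{\ell_1(x)-1}=s_0+\frac1{\ell_0(x)-1}.$$

Two identified functions of $x$ must therefore lie on a line, which is a testable restriction. The line determines $(s_0,s_1)$, hence all ratios $f_{yw}/f_{00}$, and hence $g$. A similar linear structure appears in the mixture models of Henry, Kitamura and Salanié (2014).

## 3 The Bridge Estimator and its Asymptotic Properties

We construct the estimator in Subsection 3.1, bound its risk in Subsection 3.2, and prove optimality in Subsection 3.3.

### 3.1 Estimation

Let $X^*\in[0,1]^{d_x}$ and $Y\in\mathcal Y$. Here $\mathcal Y$ is either a finite subset of $[-1,1]$ with at least two points, in which case $d=d_x$, or the interval $[-1,1]$, in which case $d=d_x+1$. Put $V=(Y,X^*)$.

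Let $\nu$ be the uniform distribution on $\mathcal Y$ and $\lambda$ its product with Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$. Fix $\alpha>d/2$, and let $\|\cdot\|_\alpha$ be the Hölder norm in the continuous coordinates, maximized over $y$ if $\mathcal Y$ is finite. Define

$$\bar s(x)=\int s(y,x)\,\nu(dy),\qquad \|r\|_*=\sup_{\|s\|_\alpha\le1}|\langle r,s\rangle|.$$

Let $\mathcal A$ be a normed space of Borel functions of $(y,w)$ that contains the constants and satisfies $\|a\|_\infty\le\|a\|_{\mathcal A}$. We require that the covering numbers of its unit ball $\mathcal A_1$ satisfy $\int_0^1\sqrt{\log N(\epsilon,\mathcal A_1,\|\cdot\|_\infty)}\,d\epsilon<\infty$. Examples are all functions on a finite set, and Hölder spaces on a cube of order greater than half its dimension. Put

$$Ta(v)=E[a(Y,W)|V=v],\qquad \mathcal F=\{u:\ u\ge1/M,\ \|u\|_\alpha\le M\}$$

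for a constant $M\geq1$.

**Assumption 4.**

(i) $\varphi\ge1/M$.

(ii) $V$ has a $\lambda$-density $f\in\mathcal F$, and $Ta$ has a version with $\|Ta\|_\alpha\le M\|a\|_{\mathcal A}$ for every $a\in\mathcal A$.

(iii) For every $a\in\mathcal A$ there is $b\in\mathcal A$ with $\|b\|_{\mathcal A}\le M\|a\|_{\mathcal A}$ and

$$f\,Tb=\overline{f\,Ta}.\tag{3.1}$$

Part (i) is the only condition on $\varphi$, which may be discontinuous everywhere. Equation (3.1) says that $f_Y(y)E_y[b(y,W)h(X^*)]=E[a(Y,W)h(X^*)]$ for all bounded $h$, where $f_Y$ is the $\nu$-density of $Y$. Thus any effect on $X^*$ of reweighting the population can be reproduced at each value of $Y$ by reweighting the instrument. We call $b$ a bridge function. The next result shows that part (iii) is a quantitative form of invariance.

**Proposition 3.1.** *Let Assumption 4(ii) hold and let $\mathcal A$ be dense in $L^1(P_{Y,W})$.*

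*(a) Assumption 4(iii) implies Assumption 3.*

*(b) Let $\mathcal Y$ be finite and $\mathcal A$ be closed under multiplication by functions of $y$. If Assumption 3 holds and $\mathcal N$ has finite codimension, then $T$ has finite rank and Assumption 4(iii) holds for some $M$.*

Part (b) covers instruments with finite support and finitely many latent types.

By Assumption 1, $T$ can be estimated from the complete cases. Partition the continuous coordinates into congruent cubes, separately for each $y$ if $\mathcal Y$ is finite. Let $p^J$ be an $L^2(\lambda)$-orthonormal basis of the piecewise polynomials of degree less than $\alpha$, with $J$ elements, each supported on one cell. Define

$$\hat T_Ja(v)=p^J(v)'\hat G_J^{-}\,\frac1n\sum_{i=1}^nD_i\,p^J(V_i)\,a(Y_i,W_i),\qquad \hat G_J=\frac1n\sum_{i=1}^nD_i\,p^J(V_i)p^J(V_i)',$$

where $\hat G_J^-$ is the Moore–Penrose inverse. We use two dimensions, $K\asymp n^{d/(2\alpha)}$ and $L\asymp n^{d/(2\alpha+d)}$.

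For a candidate density $u$ and an operator $S$, let $R_u^S(a,b)=u\,Sb-\overline{u\,Sa}$ be the residual in (3.1). Our criterion is

$$\hat Q(u)=\sup_{a\in\mathcal A_1}\Big\{\Big|\langle\hat T_Ka,u\rangle-\frac1n\sum_{i=1}^na(Y_i,W_i)\Big|+\inf_{\|b\|_{\mathcal A}\le M}\Big(\|R_u^{\hat T_K}(a,b)\|_*+\frac{\|R_u^{\hat T_L}(a,b)\|}{\sqrt L}\Big)\Big\}.$$

The first term matches the observed distribution of $(Y,W)$, and the second imposes invariance. Let $\hat u$ minimize $\hat Q$ over a finite $n^{-1/2}$-net of $\mathcal F$ in the supremum norm. The estimator is

$$\hat g(x)=\frac{\int y\,\hat u(y,x)\,\nu(dy)}{\int\hat u(y,x)\,\nu(dy)}.$$

The function $\hat u$ need not converge to $f$, which is not identified.

### 3.2 Rate of Convergence

We measure instrument strength by

$$\sigma(P)=\inf_{a:\,Ta\ne0}\ \frac{\|Ta\|}{\inf\{\|e\|_{\mathcal A}:Te=Ta\}},$$

the analogue of the smallest nonzero singular value of $T$. Assumption 4(ii) makes $T$ compact, so $\sigma(P)>0$ exactly when $T$ has finite rank. Let $\mathcal P(\sigma)$ be the class of distributions that satisfy Assumptions 1 and 4 and have $\sigma(P)\ge\sigma$. The class $\mathcal P(0)$ imposes no lower bound on strength and no limit on ill-posedness.

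**Theorem 3.2.** *There is a constant $C$, depending only on $\alpha,d_x,\mathcal Y,\mathcal A$ and $M$, such that for all $n\ge1$ and $\sigma\ge0$,*

$$\sup_{P\in\mathcal P(\sigma)}E\|\hat g-g\|^2\le C\,r_n(\sigma),$$

*with $r_n(\sigma)$ given by (1.1). The same bound holds for $\hat u/\bar{\hat u}$ as an estimator of the conditional density $f/\bar f$.*

The estimator does not use $\sigma$ or the rank of $T$. To see why the rate is never slower than $n^{-1/2}$, consider a direction in which the instrument has strength $\tau$. Selection bias in this direction can be corrected up to an error $1/(\tau\sqrt n)$. By Assumption 4(iii), the dependence between $Y$ and $X^*$ in the same direction is at most of order $\tau$. The smaller of these two quantities never exceeds $n^{-1/4}$.

### 3.3 Lower Bounds

**Theorem 3.3.** *Let $W$ take values in $\{-1,1\}$ or $[-1,1]$, let $\mathcal A$ be a Hölder space of order at least $\alpha$, and let $M$ be sufficiently large. There are constants $c,\sigma_0>0$ such that, for all $n$,*

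$$\inf_{\tilde g}\ \sup_{P\in\mathcal P(\sigma)}E\|\tilde g-g\|^2\ge c\,r_n(\sigma)$$

*holds for $\sigma=0$ and, if $\mathcal Y$ is finite, for every $\sigma\in[0,\sigma_0]$. The infimum is over all estimators.*

For a discrete outcome there are thus three regimes.

| Instrument strength | Minimax risk |
|---|---|
| $\sigma\gtrsim n^{-d/(4\alpha+2d)}$ | $n^{-2\alpha/(2\alpha+d)}$, as with complete data |
| $n^{-1/4}\lesssim\sigma\lesssim n^{-d/(4\alpha+2d)}$ | $1/(n\sigma^2)$ |
| $\sigma\lesssim n^{-1/4}$ | $n^{-1/2}$ |

The proof uses instruments that weaken as $n$ grows. The same exponent arises when the distribution is fixed and the instrument is a noisy measurement of the covariate.

**Theorem 3.4.** *Let $\mathcal Y=\{-1,1\}$, $d_x=1$ and $M\ge3$. Let $W$ take values in $\mathbb R/\mathbb Z$, and let $\mathcal A$ be the space of functions that are $C^1$ in $w$. For every $\gamma>1/2$ there is a density $k$ with no vanishing Fourier coefficient that has the following property. For every sequence of estimators $\tilde g_n$, there is a single $P\in\mathcal P(0)$ under which $W=X^*+\varepsilon \pmod 1$, with $\varepsilon\sim k$ independent of $(D,Y,X^*)$, and*

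$$\limsup_{n\to\infty}P\big(\|\tilde g_n-g\|^2>n^{-\gamma}\big)\ge\tfrac12.$$

**Remark 3.1.** The distributions in Theorem 3.4 have a complete instrument, and $g$ and $\varphi$ are smooth. The complete-data rate stated in Theorem 3.1 of Breunig and Haan (2021) therefore needs a hypothesis beyond completeness and smoothness. In the arXiv version of that proof, the bound on the term $I$ controls a centered empirical process but not its mean. Theorem 3.2 recovers the complete-data rate when $\sigma(P)>0$.

## 4 Conclusion

An incomplete instrument identifies a regression function under unrestricted selection if its null space does not vary with the outcome. When the corresponding bridge functions are bounded, the inverse problem costs at most $n^{-1/2}$ in squared error, and this order is sharp. Invariance remains a substantive assumption: it has testable implications, but the data alone cannot verify it. For continuous outcomes we have determined only the rate that is uniform over instruments. Our estimator serves to establish the rates, and we leave efficient computation and confidence bands open.

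## A Appendix

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $\sigma$ or $P$. We always use the continuous version of $Ta$, which satisfies $\|Ta\|_\infty\le\|a\|_\infty$.

**Proof of Proposition 2.1.** Let $k_h(u)=E[h(X^*)|U=u]$, computed from a fixed regular conditional distribution. For almost every $y$, conditional independence gives $E_y[h(X^*)|W]=E_y[k_h(U)|W]$ for all bounded $h$. The right side vanishes if and only if $k_h(U)=0$ almost surely. ∎

**Proof of Theorem 2.2.**

*Step 1: Observational equivalence.* Let $F$ and $\tilde F$ be the distributions of $(Y,W,X^*)$. Choose versions of $\varphi$ and $\tilde\varphi$ that are everywhere bounded away from zero. The complete cases give $\varphi\cdot F=\tilde\varphi\cdot\tilde F$. Hence $\tilde F=c\cdot F$, where $c=\varphi/\tilde\varphi$ is bounded above and away from zero. The distributions of $(Y,W)$ agree, so $E[c|Y,W]=1$.

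Write $c_y=c(y,\cdot)$. For almost every $y$, Bayes' formula gives $\tilde E_y[h|W]=E_y[c_yh|W]$ for all bounded $h$. Therefore

$$c_y-1\in\mathcal N_y,\qquad \tilde{\mathcal N}_y=\{h:c_yh\in\mathcal N_y\}.\tag{A.1}$$

*Step 2: (a) implies (b).* Take $y$ and $y'$ in a set of probability one on which (A.1) holds, $\mathcal N_y=\mathcal N$ and $\tilde{\mathcal N}_y=\tilde{\mathcal N}$. Put $r=c_y/c_{y'}$.

By (A.1) at $y'$, we have $1-1/c_{y'}\in\tilde{\mathcal N}$. By (A.1) at $y$, it follows that $c_y-r\in\mathcal N$. Since also $c_y-1\in\mathcal N$, we obtain $r-1\in\mathcal N$. Exchanging $y$ and $y'$ gives $1/r-1\in\mathcal N$. Adding the two,

$$(r-1)^2/r\in\mathcal N=\mathcal N_y.$$

This function is nonnegative and has mean zero given $Y=y$. Hence $c_y=c_{y'}$ almost surely given $Y=y$. Holding $y'$ fixed proves (b).

*Step 3: The remaining claims.* Under (b), take a version of $c$ that depends on $x$ only. Then (A.1) gives (a).

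Given $X^*$, the density of $\tilde F$ with respect to $F$ is $c/E[c|X^*]$. Consequently $\tilde\omega=\omega\,c/E[c|X^*]$. This shows that (b), (c) and (d) are equivalent.

Every pair in the identified set has the stated form, by (b), (A.1) and $\tilde\varphi\le1$. Conversely, take any $c$ in the stated set and define $\tilde P$ by $\tilde F=c\cdot F$, $\tilde\varphi=\varphi/c$ and Assumption 1. This preserves the distribution of the complete cases and that of $(Y,W)$, hence the observed distribution. Assumption 2 holds because $c$ is bounded, and Assumption 3 follows from (b). ∎

**Proof of Proposition 3.1.** The space $\mathcal A$ is separable in the supremum norm. Hence, for almost every $y$,

$$f_Y(y)E_y[a(y,W)h(X^*)]=\int h(x)\,(fTa)(y,x)\,dx\tag{A.2}$$

holds simultaneously for all $a\in\mathcal A$ and bounded $h$.

(a) Let $\mathcal N=\{h:E[h(X^*)|Y,W]=0\}$. If $h\in\mathcal N_y$, applying (A.2) to the bridge function of $a$ gives $E[a(Y,W)h(X^*)]=0$ for all $a$. Density of $\mathcal A$ yields $h\in\mathcal N$. Conversely, for almost every $y$, the space $\mathcal N_y$ contains a fixed countable $L^1(dx)$-dense subset of $\mathcal N$. Since the conditional density of $X^*$ is bounded, it then contains $\mathcal N$.

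(b) Let $\mathcal R_y=\{(fTa)(y,\cdot):a\in\mathcal A\}$. By (A.2) and density, each $\mathcal R_y$ has annihilator $\mathcal N$, and so does $\mathcal R=\sum_y\mathcal R_y$. All these spaces have dimension $\operatorname{codim}\mathcal N$, so they coincide. The range of $a\mapsto fTa$ thus consists of all functions whose sections in $y$ lie in $\mathcal R$. This space is finite dimensional and closed under $s\mapsto\bar s$. A linear right inverse on it is bounded and supplies the bridge functions. ∎

**Proof of Theorem 3.2.** Let $Q$ be the criterion $\hat Q$ with $\hat T_K$ and $\hat T_L$ replaced by $T$, and the sample mean replaced by $Ea(Y,W)=\langle Ta,f\rangle$. Steps 1–3 show that, for every $u\in\mathcal F$ and $\delta>Q(u)$,

$$\|u/\bar u-f/\bar f\|^2\lesssim\min\{\delta,\ \delta^2(L+\sigma^{-2})\}.\tag{A.3}$$

Put $q=f/u$, $t=q-\bar q$ and $\Delta=\|t\|$. Then $M^{-2}\le q\le M^2$, $\|q\|_\alpha\lesssim1$ and $\bar t=0$. The identity $f/\bar f-u/\bar u=u(t\bar u-\overline{ut})/(\bar f\bar u)$ gives

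$$\|u/\bar u-f/\bar f\|+\|\bar u/u-\bar f/f\|\lesssim\Delta.\tag{A.4}$$

It therefore suffices to bound $\Delta$.

*Step 1: The function $ut$ is nearly orthogonal to the range of $T$.* By homogeneity, $|\langle Ta,u-f\rangle|\le\delta\|a\|_{\mathcal A}$ for all $a$. Moreover, for each $a$ there is $b=b(a)$ such that $R=uTb-\overline{uTa}$ satisfies

$$\|b\|_{\mathcal A}\le M\|a\|_{\mathcal A},\qquad\|R\|_*\le\delta\|a\|_{\mathcal A},\qquad\|R\|\le\delta\sqrt L\,\|a\|_{\mathcal A}.$$

Averaging over $y$ is self-adjoint, and $\langle R,1\rangle=\langle T(b-a),u\rangle$. Hence

$$\begin{aligned}\langle Ta,ut\rangle&=\langle Ta,f\rangle-\langle\overline{uTa},q\rangle\\&=\langle T(a-b),f\rangle+\langle R,q\rangle\\&=\langle T(a-b),f-u\rangle+\langle R,q-1\rangle.\end{aligned}$$

It follows that

$$|\langle Ta,ut\rangle|\lesssim\delta\|a\|_{\mathcal A}\quad\text{for all }a\in\mathcal A.\tag{A.5}$$

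*Step 2: A bound that does not involve $\sigma$.* Let $b_0$ be the bridge function for $a=1$ in Assumption 4(iii), so that $Tb_0=\bar f/f$. Since $\bar t=0$,

$$-\langle Tb_0,ut\rangle=-\int\bar f\,t\Big(\frac1q-\frac1{\bar q}\Big)d\lambda=\int\frac{\bar f\,t^2}{q\,\bar q}\,d\lambda\gtrsim\Delta^2.\tag{A.6}$$

Together with (A.5), this gives $\Delta^2\lesssim\delta$.

*Step 3: A sharper bound for $\sigma>0$.* Let $b_1=b(1)$, $R_1=uTb_1-\bar u$ and $\epsilon=\delta\sqrt L$. Then

$$|\langle Tb_1,ut\rangle|=|\langle R_1,t\rangle|\lesssim\epsilon\Delta.$$

By (A.4), the function $T(b_1-b_0)=\bar u/u-\bar f/f+R_1/u$ has norm $\lesssim\Delta+\epsilon$. By the definition of $\sigma(P)$, there is $e\in\mathcal A$ with $Te=T(b_1-b_0)$ and $\|e\|_{\mathcal A}\lesssim(\Delta+\epsilon)/\sigma$. Now (A.6) and (A.5) give

$$\Delta^2\lesssim\langle Te,ut\rangle-\langle Tb_1,ut\rangle\lesssim\frac\delta\sigma(\Delta+\epsilon)+\epsilon\Delta.$$

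Thus $\Delta^2\lesssim\delta^2/\sigma^2+\epsilon^2$, which proves (A.3).

*Step 4: Sampling error.* Define

$$\zeta=\sup_{a\in\mathcal A_1}\Big\{\Big|\frac1n\sum_ia(Y_i,W_i)-Ea\Big|+\|(\hat T_K-T)a\|_*+\frac{\|(\hat T_L-T)a\|}{\sqrt L}\Big\}.\tag{A.7}$$

The suprema and infima in $\zeta$ and $\hat Q$ can be taken over countable dense subsets, so both are measurable.

Averaging and multiplication by $u\in\mathcal F$ are uniformly bounded operations for $\|\cdot\|$ and $\|\cdot\|_\alpha$. Being self-adjoint, they are also uniformly bounded for $\|\cdot\|_*$. Hence $\sup_{\mathcal F}|\hat Q-Q|\lesssim\zeta$. Using the true bridge functions in $Q$ shows that $Q(u)\lesssim\|u-f\|_\infty$. Comparing $\hat u$ with the net point closest to $f$, we obtain

$$Q(\hat u)\lesssim\zeta+n^{-1/2}.$$

On the event $\Omega$ of Lemma B.1, we thus have $E[Q(\hat u)^21_\Omega]\lesssim1/n$. The loss is bounded on $\Omega^c$. By (A.3),

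$$E\|\hat u/\bar{\hat u}-f/\bar f\|^2\lesssim\min\Big\{\frac1{\sqrt n},\ \frac Ln+\frac1{n\sigma^2}\Big\}+\frac1n\lesssim r_n(\sigma).$$

Finally, $\|\hat g-g\|\le\|\hat u/\bar{\hat u}-f/\bar f\|$ because $|y|\le1$. ∎

**Proof of Theorem 3.3.**

*Step 1: A submodel.* Let $\psi$ be a function of $x$ with $\int\psi=0$, $|\psi|\le1$, $\|\psi\|\ge1/4$ and $\|\psi\|_\alpha\lesssim1$. Let $0\le\theta\le\tau\le1/8$ with $\tau>0$, and put $y^\circ=y-\int y\,d\nu$. Draw $Y\sim\nu$ and, independently, $W$ uniformly from $\{-1,1\}$. Give $X^*$ the conditional density

$$1+(\theta y^\circ+\tau w)\psi(x).$$

Then $f=1+\theta y^\circ\psi\in[3/4,5/4]$ and $g=EY+\theta\operatorname{Var}(Y)\,\psi$.

Writing $a(y,\pm1)=a_0(y)\pm a_1(y)$, we have $fTa=a_0f+\tau a_1\psi$. This gives Assumption 4(ii) for large $M$. Let $A_0$, $A_1$ and $A_2$ be the $\nu$-integrals of $a_0$, $y^\circ a_0$ and $a_1$. The polynomial

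$$b(y,w)=A_0+w\{A_2+(\theta/\tau)(A_1-A_0y^\circ)\}$$

satisfies $fTb=A_0+(\theta A_1+\tau A_2)\psi=\overline{fTa}$ and $\|b\|_{\mathcal A}\lesssim\|a\|_\infty$. This gives Assumption 4(iii).

If $\mathcal Y$ is finite, then $e=a_0(y)+wa_1(y)$ satisfies $Te=Ta$, and

$$\|Ta\|^2\gtrsim\int\big\{a_0^2+(\theta y^\circ a_0+\tau a_1)^2\|\psi\|^2\big\}d\nu\gtrsim\tau^2\|e\|_{\mathcal A}^2.$$

Hence $\sigma(P)\ge c_1\tau$ for some $c_1>0$. Set $\sigma_0=c_1/8$. If $\mathcal Y$ is an interval, only $\sigma=0$ is considered and we set $c_1=1$.

*Step 2: The second term of (1.1).* Take $\psi=\psi_0=\frac12\cos(2\pi x_1)$, $\varphi=1/(2f)$ and $\tau=\max\{\sigma/c_1,n^{-1/4}/8\}$. We compare $\theta=0$ with $\theta=\theta_1=c_2/(\tau\sqrt n)$. The choice $c_2\le1/64$ ensures $\theta_1\le\tau$.

Given $(Y,W)=(y,w)$, the complete cases have subdensity $(1+\tau w\psi/f)/2$. The probability of nonresponse is one minus its integral. Both quantities are at least $5/12$, and both differ by $O(\tau\theta_1)$ between the two distributions.

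The squared Hellinger distance between the two samples is therefore $\lesssim n\tau^2\theta_1^2=c_2^2$. For small $c_2$, Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives a risk of order at least $\theta_1^2\asymp\min\{n^{-1/2},1/(n\sigma^2)\}$. Since $\alpha>d/2$, this settles the case $\sigma=0$.

*Step 3: The first term of (1.1).* Let $\mathcal Y$ be finite, $\theta=\tau=1/8$ and $\varphi=1/2$. Partition $[0,1]^d$ into cubes of side $\rho\asymp n^{-1/(2\alpha+d)}$ with corners $x_j$. Let $\chi\neq0$ be smooth with integral zero and support in $(0,1)^d$. For signs $s_j$, put

$$\psi_s=\psi_0+c_3\rho^\alpha\sum_js_j\,\chi\big((\cdot-x_j)/\rho\big).$$

For small $c_3$ these functions are admissible in Step 1, and the distributions belong to $\mathcal P(\sigma_0)$. Changing one sign changes $g$ on one cube, by a squared norm of order $\rho^{2\alpha+d}$. The squared Hellinger distance between the corresponding samples is $\lesssim c_3^2n\rho^{2\alpha+d}\lesssim c_3^2$, even with complete data. Summing the two-point bounds over the $\rho^{-d}$ cubes (Assouad's lemma) gives a risk of order at least $\rho^{2\alpha}$. ∎

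**Proof of Theorem 3.4.**

*Step 1: A submodel.* Choose an integer $m\ge\alpha+1$ with $(4m+4)/(8m+3)<\gamma$. Constants in this proof may depend on $m$. Let $k_1$ be the density $e^{-|x|}/2$ wrapped around the circle, and let $k$ be its $m$-fold convolution. The Fourier coefficients of $k$ are $(1+4\pi^2l^2)^{-m}$.

Since $(k_1*a)''=k_1*a-a$, convolution with $k$ maps $C^1$ boundedly onto $C^{2m+1}$, with inverse $(1-\partial^2)^m$. Since $\int|k_1'|\le1$, we also have $\|k*a\|_\alpha\le2\|a\|_\infty$.

For signs $s=(s_j)_{j\geq1}$ and small $\eta>0$, put

$$g_s(x)=\eta\sum_{j\ge1}s_j\,2^{-j(2m+2)}\cos(2\pi2^jx).$$

Its $C^{2m+1}$ norm is $\lesssim\eta$. Let $f=1+yg_s$ and $\varphi=1/(2f)$, and generate $W$ as in the theorem. The regression function is $g_s$, and $Ta(y,\cdot)=k*a_y$ with $a_y=a(y,\cdot)$. Equation (3.1) is solved by

$$b_y=\int a_{y'}\,\nu(dy')+(1-\partial^2)^m\Big[\frac{g_s}{1+yg_s}\int(y'-y)\,(k*a_{y'})\,\nu(dy')\Big],$$

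and $\|b\|_{\mathcal A}\le(1+C\eta)\|a\|_{\mathcal A}$. For small $\eta$, all these distributions $P_s$ belong to $\mathcal P(0)$.

*Step 2: The signs cannot be recovered.* The complete cases have density $k(w-x)/2$, which does not depend on $s$. The incomplete cases have density $1/2+y(k*g_s)(w)\ge1/4$. Changing $s_j$ changes the latter by $O(2^{-j(4m+2)})$. At sample size $n_j=2^{j(8m+3)}$, the squared Hellinger distance is thus $O(2^{-j})$, uniformly in the other signs.

Now draw the signs independently and uniformly. The sign of $\int\tilde g_{n_j}(x)\cos(2\pi2^jx)\,dx$ differs from $s_j$ with probability at least $1/2-o(1)$. On that event, for large $j$,

$$\|\tilde g_{n_j}-g_s\|^2\ge\tfrac12\eta^2\,2^{-j(4m+4)}>n_j^{-\gamma}.$$

By the reverse Fatou lemma, the average over $s$ of $\limsup_jP_s(\|\tilde g_{n_j}-g_s\|^2>n_j^{-\gamma})$ is at least $1/2$. Some $s$ attains at least this value. ∎

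## B Technical Assertions

We use the following consequence of Hoeffding's inequality and Corollary 2.2.5 of van der Vaart and Wellner (1996). Let $\xi_1,\dots,\xi_n$ be independent centered processes on a semimetric space $(\Theta,\varrho)$. Suppose that they vanish at a common point and that $|\xi_i(\theta)-\xi_i(\theta')|\le w_i\,\varrho(\theta,\theta')$ for constants $w_i$. Then

$$E\sup_\theta\Big|\sum_i\xi_i(\theta)\Big|^2\lesssim\sum_iw_i^2\,\Big(\int_0^{\operatorname{diam}\Theta}\sqrt{\log(1+N(\epsilon,\Theta,\varrho))}\,d\epsilon\Big)^2.\tag{B.1}$$

By their Theorem 2.7.1, the unit ball of $\|\cdot\|_\alpha$ has entropy $O(\epsilon^{-d/\alpha})$ in the supremum norm. Its entropy integral is finite because $\alpha>d/2$.

**Lemma B.1.** *Under Assumptions 1 and 4(i)–(ii), there is an event $\Omega$ with $P(\Omega^c)\lesssim1/n$ such that $\zeta$ in (A.7) satisfies $E[\zeta^21_\Omega]\lesssim1/n$.*

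**Proof.** Let $J\in\{K,L\}$. The matrix $E\hat G_J=\int\varphi f\,p^Jp^{J\prime}d\lambda$ has eigenvalues in $[M^{-2},M]$. Let $\Omega$ be the event that the eigenvalues of both $\hat G_K$ and $\hat G_L$ lie in $[M^{-2}/2,2M]$.

The matrix $\hat G_J$ is block diagonal with blocks of bounded size. Each entry is an average of independent variables whose magnitude and variance are $O(J)$. Bernstein's inequality gives $P(\Omega^c)\lesssim\sum_JJe^{-cn/J}\lesssim1/n$, since $n/J$ grows as a power of $n$.

Write $\hat T_Ja(v)=\sum_i\ell_i(v)\,a(Y_i,W_i)$. On $\Omega$, we have $|\ell_i(v)|\lesssim J/n$, and $\ell_i(v)=0$ unless $D_i=1$ and $V_i$ lies in the cell of $v$. Evaluating the quadratic form $\hat G_J$ at the normalized indicator of a cell shows that each cell contains $O(n/J)$ complete cases. Hence

$$\sum_i|\ell_i(v)|\lesssim1,\qquad\sum_i\ell_i(v)^2\lesssim\frac Jn,\qquad\int|\ell_i|\,d\lambda\lesssim\frac1n.$$

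The weights reproduce polynomials of degree less than $\alpha$ on each cell. Taylor's theorem therefore gives

$$\Big|\sum_i\ell_i(v)\,Ta(V_i)-Ta(v)\Big|\lesssim J^{-\alpha/d}$$

uniformly in $v$ and $a\in\mathcal A_1$.

Condition on $(D_i,V_i)_{i\le n}$, which determines $\Omega$ and the weights. By Assumption 1, the variables $\epsilon_i(a)=a(Y_i,W_i)-Ta(V_i)$ are independent and centered. They are $2$-Lipschitz in $a$ for the supremum norm.

Apply (B.1) to $\ell_i(v)\epsilon_i(a)$ with $J=L$, and integrate over $v$. This gives

$$E\Big[1_\Omega\sup_{a\in\mathcal A_1}\|(\hat T_L-T)a\|^2\Big]\lesssim\frac Ln+L^{-2\alpha/d}\lesssim\frac Ln.$$

Next apply (B.1) with $J=K$ to $\langle\ell_i,s\rangle\epsilon_i(a)$, indexed by $a\in\mathcal A_1$ and $\|s\|_\alpha\le1$. Here $w_i\lesssim1/n$, so

$$E\Big[1_\Omega\sup_{a\in\mathcal A_1}\|(\hat T_K-T)a\|_*^2\Big]\lesssim\frac1n+K^{-2\alpha/d}\lesssim\frac1n.$$

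An unconditional application of (B.1) to $\{a(Y_i,W_i)-Ea\}/n$ bounds the remaining term of $\zeta$. ∎
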